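# Minimax Optimal Fair Classification without a Lower Margin Condition: Ties, Unbalanced Groups and the Price of Root-n Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained to limit the gap in acceptance rates between two protected groups must learn its decision thresholds from data. Zeng, Cheng and Dobriban (2024) studied the resulting minimax risk for fixed group proportions and common regularity exponents, assuming both upper and lower bounds on the probability near the thresholds. We remove the lower bound and determine the minimax rate, including logarithmic factors. The rate depends sharply on how much excess disparity is tolerated. Learning the thresholds costs $n^{-1/2}$ under a tolerance of order $n^{-1/2}$, but only $(\log n/n)^{1/2+(\beta\wedge1)/(2d)}$ under a tolerance of order $\sqrt{\log n/n}$, where $\beta$ is the smoothness and $d$ the dimension. For the smaller tolerance, we find the rate for all group proportions and for group-specific exponents. Ties at the thresholds cause two further losses: a logarithmic factor, and a term in which a minority of proportion $p$ has effective sample size $np^2$. The upper bounds rest on a post-processing method that applies to arbitrary scores.

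## 1 Introduction

Decisions about credit, employment and health care are often made by learned classifiers, and such classifiers are often required to accept protected groups at similar rates. When the population is known, the most accurate rule meeting this requirement thresholds the regression function of each group at its own level. With a finite sample, both the regression functions and the levels have to be estimated.

Zeng, Cheng and Dobriban (2024), abbreviated ZCD below, quantified this cost through their *fairness-aware excess risk*. Suppose that the constraint is active and that there are no *ties*, meaning that no probability lies exactly at the thresholds. For $\beta$-smooth regression functions in dimension $d$ and margin exponent $\gamma$, their main result is the rate

$$n^{-\theta}+n^{-(1+1/\gamma)/2},\qquad \theta=\frac{\beta(1+\gamma)}{2\beta+d}.$$

This requires the probability within distance $h$ of the thresholds to be at least of order $h^\gamma$, in addition to the usual upper bound. Such a lower margin condition excludes populations that are well separated near the thresholds.

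What is the optimal rate without this condition? How does it change with ties, or when one group is small? The table gives our answer for fixed proportions and common exponents. The tolerance is the amount by which the learned classifier may exceed the prescribed disparity, $B$ is a large constant, and $b=\beta\wedge1$. The rate of ZCD is the first entry with $\kappa=\gamma$.

| Lower margin | Tolerance | No ties | Ties allowed |
|---|---|---|---|
| exponent $\kappa\ge\gamma$ | $B/\sqrt n$ | $n^{-\theta}+n^{-(1+1/\kappa)/2}$ | $(\frac{\log n}{n})^{\theta}+n^{-(1+1/\kappa)/2}$ |
| none | $B/\sqrt n$ | $n^{-\theta}+n^{-1/2}$ | $(\frac{\log n}{n})^{\theta}+n^{-1/2}$ |
| none | $B\sqrt{\log n/n}$ | $n^{-\theta}+(\frac{\log n}{n})^{(1+b/d)/2}$ | $(\frac{\log n}{n})^{\theta}+(\frac{\log n}{n})^{(1+b/d)/2}$ |

Our contributions are the following.

- **Minimax rates without a lower margin condition.** Without ties, the rate in the last row is also minimax over all procedures, fair or not. Tightening the tolerance by a factor $\sqrt{\log n}$ can increase the risk by a power of $n$.
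- **Ties and unbalanced groups.** Theorem 3 gives the rate under root-$n$ tolerance uniformly in the group proportions, with separate exponents for the two groups. With ties, our lower bound for fair procedures exceeds that of ZCD even on their parameter space.
- **An optimal classifier.** Our method, FairRank, uses a fitted score only to order individuals, and chooses the cutoffs with held-out labels. Its disparity guarantee is distribution-free.

## 2 Related Literature

**Fair Bayes-Optimal Classifiers.** Demographic parity goes back at least to Calders et al. (2009). The population solution is described by Menon and Williamson (2018) and Zeng et al. (2026), among others.

**Algorithms for Fairness.** Optimizing randomized group-wise thresholds on labeled data was proposed by Hardt et al. (2016), and Woodworth et al. (2017) analyzed post-processing on a split sample. FairRank is of this type. It is also related to isotonic calibration (Zadrozny and Elkan, 2002) and to the randomized ranks of Chzhen and Schreuder (2022). Our additions are a midpoint rule for the Lagrange multiplier and the fast-rate analysis.

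**Minimax Rates.** The unconstrained rate $n^{-\theta}$ is due to Audibert and Tsybakov (2007). Lower margin conditions appear in Neyman–Pearson classification (Tong, 2013). Hu et al. (2025) and Xue and Yu (2026) bound the fairness-aware excess risk for functional data and under privacy, again with conditions of this kind. Hou and Zhang (2024) study a different loss, the ordinary excess risk of classifiers that are fair with high probability, and obtain rates that are optimal up to logarithms.

Several proof ideas are borrowed. Parts I and II of our lower bound adapt the hypercube of Audibert and Tsybakov (2007) and the two-point strategy of ZCD. Part III uses an asymmetric two-point argument in the spirit of Brown and Low (1996). Part V has the structure of sparse variable selection (Butucea et al., 2018). Lemma 3 combines a comparison of rules of equal mass, familiar from set-valued classification (Chzhen et al., 2021), with a version of the offset of Rigollet and Vert (2009).

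## 3 Classification with a Bounded Demographic Disparity

We observe $n$ independent copies of $(X,A,Y)\in[0,1]^d\times\{0,1\}^2$, where $A$ is the protected attribute. Let $P_a$ be the law of $X$ given $A=a$, and write

$$p_a=\mathbb P(A=a),\qquad \eta_a(x)=\mathbb P(Y=1\mid X=x,A=a),\qquad \sigma_a=2a-1.$$

We label the groups so that $p:=p_0\le1/2$. Either group may be the disadvantaged one.

A classifier is a pair $f=(f_0,f_1)$ of $[0,1]$-valued functions giving acceptance probabilities. Its misclassification rate is $R(f)$. Its disparity is $\mathrm{DDP}(f)=P_1f_1-P_0f_0$, where $P_ag=\int g\,dP_a$. For a fixed $\delta\in[0,1)$, the goal is to minimize $R(f)$ subject to $|\mathrm{DDP}(f)|\le\delta$.

### 3.1 The Fair Bayes-Optimal Classifier

The minimizers of $R+s\,\mathrm{DDP}$ threshold $\eta_a$ at $T_a(s)=1/2+\sigma_as/(2p_a)$. Their disparities fill the interval between

$$D_-(s)=P_1(\eta_1>T_1(s))-P_0(\eta_0\ge T_0(s))\quad\text{and}\quad D_+(s)=P_1(\eta_1\ge T_1(s))-P_0(\eta_0>T_0(s)).$$

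Put $\partial(s)=\{\delta\,\mathrm{sign}(s)\}$ for $s\neq0$, and $\partial(0)=[-\delta,\delta]$. We call $t\in[-p,p]$ a *multiplier* if $[D_-(t),D_+(t)]$ meets $\partial(t)$. One exists, because the interval-valued map $s\mapsto[D_-(s),D_+(s)]-\partial(s)$ has a closed graph and $D_-(p)\le0\le D_+(-p)$.

Any rule $f^\star$ with thresholds $T_a:=T_a(t)$ and disparity in $\partial(t)$ solves the constrained problem. There are *no ties* if $P_a(\eta_a=T_a)=0$ for both groups.

## 4 Minimax Lower Bounds for Fair Classification

### 4.1 Measure of Performance

The fairness-aware excess risk of ZCD is

$$d_E(f)=L_0(f_0)+L_1(f_1),\qquad L_a(g)=2p_a\int|\eta_a-T_a|\,\bigl|g-I(\eta_a>T_a)\bigr|\,dP_a .$$

It is affine in $f$, and equals $R(f)-R(f^\star)+t\{\mathrm{DDP}(f)-\mathrm{DDP}(f^\star)\}$.

**Definition 1 (Minimax risk with a tolerance).** For a class $\mathcal P$ and $v\in(0,\infty]$, let

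$$\mathfrak R(\mathcal P,v)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\,d_E(\hat f).$$

The infimum is over all possibly randomized procedures with $\sup_{\mathcal P}\mathbb P(|\mathrm{DDP}(\hat f)|>\delta+v)\le1/2$.

The choice $v=\infty$ allows all procedures. A tolerance of order $n^{-1/2}$ is a uniform version of the consistent fairness considered by ZCD.

### 4.2 Conditions on the Data Distribution

Fix $\beta_a,\gamma_a>0$ with $\beta_a\gamma_a\le d$, an exponent $\kappa\in[\gamma_0,\infty]$, and a constant $C_0\geq1$.

**Definition 2 (Parameter spaces).** The class $\mathcal P_\kappa$ consists of the distributions with $p_0=p$, each paired with a multiplier $t$, that satisfy the following for $a=0,1$.

1. *Smoothness.* The function $\eta_a:\mathbb R^d\to[0,1]$ is $\lceil\beta_a\rceil-1$ times continuously differentiable. Its Taylor polynomial of that degree at any $x$ approximates $\eta_a(x')$ within $C_0\|x'-x\|^{\beta_a}$.
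2. *Strong density.* The law $P_a$ has a density in $[1/C_0,C_0]$ on its compact support. The support occupies at least a fraction $1/C_0$ of every ball of radius at most $1/C_0$ centered in it.
3. *Margin.* For all $h>0$, $P_a(0<|\eta_a-T_a|\le h)\le C_0h^{\gamma_a}$.
4. *Lower margin, imposed only if $\kappa<\infty$.* For $0<h\le1$,
$$D_-(t+ph)\le\max\partial(t)-h^\kappa/C_0,\qquad D_+(t-ph)\ge\min\partial(t)+h^\kappa/C_0 .$$

The subclass without ties is $\mathcal P^\circ_\kappa$.

If there are several multipliers, our upper bounds hold for each one satisfying these conditions. In our lower bounds the multiplier is unique and positive. The non-trivial fairness-impacted regime of ZCD corresponds to fixed $p$, common exponents, $t>0$, no ties, and $\kappa=\gamma$. (Their definition prints the lower exponent as $1/\gamma$, while their proofs use $\gamma$.)

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $p$. In statements *for fixed $p$*, they may depend on $p$, and $n$ is assumed large.

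### 4.3 Minimax Lower Bounds

Let

$$\theta_a=\frac{\beta_a(1+\gamma_a)}{2\beta_a+d},\qquad \vartheta_a=\frac{1+\gamma_a}{2+\gamma_a},\qquad b=\beta_0\wedge\beta_1\wedge1,$$

so that $\theta_a\le\vartheta_a<1$. With $\Lambda_0=\log(3+np)$ and $\Lambda_1=\log(3+pn^{\theta_1})$, define

$$\mathsf E_n=\sum_ap_a(np_a)^{-\theta_a},\qquad \mathsf E_n^{\log}=\sum_ap_a\Bigl(\frac{\Lambda_a}{np_a}\Bigr)^{\theta_a},$$

$$\mathsf T_n=p\,(np)^{-(1+1/\kappa)/2},\qquad \mathsf U_n=\Bigl(\frac{\log n}{n}\Bigr)^{(1+b/d)/2},\qquad \mathsf S_n=p\,(1+np^2)^{-\vartheta_0}.$$

**Theorem 1 (Minimax lower bounds).** Let $C_0$ be large enough in terms of $d,\delta$ and the exponents. Fix $B>0$ and $\alpha\in(0,1/2]$, and let $np\ge1$.

1. For every $v$, $\mathfrak R(\mathcal P^\circ_\kappa,v)\gtrsim\mathsf E_n$.
2. If $v\le B/\sqrt{np}$ or $\kappa\le d/\beta_0$, then $\mathfrak R(\mathcal P^\circ_\kappa,v)\gtrsim\mathsf T_n$.
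3. For fixed $p$ and every $v$, $\mathfrak R(\mathcal P^\circ_\infty,v)\gtrsim\mathsf U_n$.
4. For every $v$, $\mathfrak R(\mathcal P_\kappa,v)\gtrsim\mathsf S_n$.
5. If $v\le B(np)^{-\alpha}$, then $\mathfrak R(\mathcal P_\kappa,v)\gtrsim\mathsf E_n^{\log}$.

Parts 1 and 2 with $\kappa=\gamma$ recover the two-term bound of ZCD. The other bounds have the following interpretation.

- **Gaps.** Without a lower margin, a threshold may lie at the edge of a gap in the range of $\eta_a$. Deciding as if it lay inside the gap is cheap, but may violate the constraint slightly. The term $\mathsf U_n$ is the cost of doing so. A root-$n$ tolerance rules out this option.
- **Spillover.** A tie in the majority determines $t$, and errors in $t$ are magnified by $1/p$ in the minority threshold. This produces $\mathsf S_n$.
- **Selection.** Accepting tied individuals costs nothing in $d_E$, but it changes the disparity. A fair procedure must therefore locate a sparse set of untied individuals among the tied ones, which costs a logarithm.

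**Remark 1.** For $p=1/2$ and common exponents, the distributions used for part 5 belong to the "classical regime" of ZCD, with large enough class constants. There, ZCD state both the risk bound $n^{-\theta}$ and root-$n$ fairness for their estimator. By part 5, no procedure has both properties uniformly. Their analysis assumes a logarithm-free deviation bound in the supremum norm, whereas the local polynomial inequality they invoke is pointwise.

## 5 FairRank: Thresholding with Held-Out Labels

The method has one parameter, a slack $u\in[0,1]$.

**Step 1: Fit scores.** Use the first $\lfloor n/2\rfloor$ observations to construct scores $\hat\eta_a$ with values in $[0,1]$.

**Step 2: Rank the remaining data.** Of the other $N$ observations, let $N_a$ belong to group $a$. Put $\hat p_a=N_a/N$ and $\hat p=\hat p_0\wedge\hat p_1$. Attach an independent uniform variable $U$ to each observation. Within each group, sort the pairs $(\hat\eta_a(X),U)$ in decreasing lexicographic order, and let $Y_{a,1},\dots,Y_{a,N_a}$ be the corresponding labels.

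*Rule $k$* accepts a new individual if their pair, formed with a fresh $U$, is at least the $k$th pair. Rule $0$ accepts nobody. Call a classifier *$s$-optimal* if, in each group, it is a mixture of rules whose indices minimize

$$\frac1N\sum_{j\le k}\Bigl(1-2Y_{a,j}+\frac{\sigma_as}{\hat p_a}\Bigr),\qquad0\le k\le N_a.\tag{1}$$

Its empirical disparity is computed by giving rule $k$ the acceptance rate $k/N_a$. Let $\hat D(s)$ be the interval of empirical disparities of $s$-optimal classifiers.

**Step 3: Choose the multiplier.** Let $s^-$ and $s^+$ be the solutions of smallest absolute value of

$$u\in\hat D(s^-)-\partial(s^-),\qquad -u\in\hat D(s^+)-\partial(s^+).$$

Set $\hat t=(s^-+s^+)/2$. Output a $\hat t$-optimal classifier $\hat f$ whose empirical disparity is within $u$ of $\partial(\hat t)$. If some $N_a=0$, set $\hat t=0$, read $0/0=0$ in (1), and output any $0$-optimal classifier.

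Appendix C shows that Step 3 is well defined, that $|s^\pm|\le1$, and that $|\hat t|\le\hat p$ when $u=0$. Steps 2 and 3 use none of the exponents, and do not need to know whether there are ties.

## 6 Analysis of FairRank

### 6.1 Convergence Rate and Minimax Optimality

We begin with arbitrary scores. Write $z_a=\eta_a-T_a$ and $e_a=|\hat\eta_a-\eta_a|$. For any $\epsilon_a\ge0$, put $\bar e_a=e_a+\epsilon_a$ and

$$M_a=\int\Bigl[p_a\bar e_a\,I(0<|z_a|\le41\bar e_a)+\min\{p_a(e_a-\epsilon_a)_+,\,p\}\,I(z_a=0)\Bigr]dP_a .\tag{2}$$

**Theorem 2 (Upper bound for arbitrary scores).** Assume only conditions 3 and 4, and let $np\ge1$. If there are no ties, FairRank with $u=0$ satisfies

$$\mathbb E\,d_E(\hat f)\lesssim\sum_a\bigl\{\mathbb EM_a+p_a(np_a)^{-\vartheta_a}\bigr\}+\mathsf T_n .$$

If ties are allowed and $np^2\ge1$, the same bound holds with $\mathsf S_n$ added.

For example, any regression method with mean squared error $\mathrm{MSE}_a$ has $\mathbb EM_a\lesssim p_a(\epsilon_a^{1+\gamma_a}+\mathrm{MSE}_a/\epsilon_a)$, as one sees by separating $e_a\le\epsilon_a$ from $e_a>\epsilon_a$. With local polynomial scores we obtain our main result.

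**Theorem 3 (Minimax rates).** Let $C_0$ be as in Theorem 1.

1. *Root-$n$ tolerance.* Fix $B\ge5$ and let $v=B/\sqrt{np}$. For every $\kappa\in[\gamma_0,\infty]$, uniformly over $n$ and $p\in[1/n,1/2]$,
$$\mathfrak R(\mathcal P_\kappa^\circ,v)\asymp\mathsf E_n+\mathsf T_n,\qquad\mathfrak R(\mathcal P_\kappa,v)\asymp\mathsf E_n^{\log}+\mathsf T_n+\mathsf S_n .$$
2. *Larger tolerance, no lower margin.* For fixed $p$ and $10\sqrt{\log n/(np)}\le v\le\infty$,
$$\mathfrak R(\mathcal P^\circ_\infty,v)\asymp n^{-(\theta_0\wedge\theta_1)}+\mathsf U_n .$$
If also $v\le n^{-\alpha}$ for a fixed $\alpha\in(0,1/2)$, then
$$\mathfrak R(\mathcal P_\infty,v)\asymp(\log n/n)^{\theta_0\wedge\theta_1}+\mathsf U_n .$$

FairRank attains part 1 with $u=0$, and part 2 with $u=\sqrt{40\log n/(np)}$. The exception is the class with ties when $np^2<1$, for which Appendix D.3 uses a simpler rule.

Three examples show the size of these effects.

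- Let $d=4$, $\beta_a=1$ and $\gamma_a=3$, with fixed $p$ and no ties. Under the conditions of ZCD the rate is $n^{-2/3}$. Without a lower margin it is $(\log n/n)^{5/8}$ over all procedures, and $n^{-1/2}$ under a root-$n$ tolerance.
- Let $d=2$, $(\beta_0,\gamma_0)=(4,1/2)$, $(\beta_1,\gamma_1)=(1/2,4)$ and $\kappa=1/2$, with fixed $p$ and no ties. Taking the smaller of each pair of exponents, as ZCD do, gives the bound $n^{-1/4}$. The minimax rate is $n^{-3/5}$.
- Let $d=\beta_a=2$, $\gamma_a=\kappa=1$ and $p=n^{-1/2}$. Allowing ties changes the rate from $n^{-2/3}$ to $n^{-1/2}$.

### 6.2 Finite-Sample Fairness

**Theorem 4 (Disparity control).** For every distribution, all scores and all $x>0$,

$$\mathbb P\bigl(|\mathrm{DDP}(\hat f)|>\delta+u+x\bigr)\le4\exp(-npx^2/10).$$

## 7 Summary and Discussion

We determined the minimax fairness-aware excess risk without a lower margin condition, and found that it depends on the tolerance, on ties, and on the size of the minority.

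Some cases remain open. We do not resolve tolerances between the two scales of Theorem 3, and its second part assumes fixed $p$ and $\kappa=\infty$. With ties and no fairness requirement at all, our bounds in that part differ by a logarithmic factor. Faster rates may hold on special subclasses, such as those in which the constraint is known to be inactive.

# Appendix

## Additional Notation and Definitions

**Margins.** Let $I_a=[P_a(z_a>0),P_a(z_a\ge0)]$. For $\lambda>0$, let

$$\Gamma_a(\lambda)=\lambda P_a(0<|z_a|\le20\lambda/p_a)\lesssim p_a(\lambda/p_a)^{1+\gamma_a}.$$

Splitting at $|z_a|=20\lambda/p_a$ gives, for every $[0,1]$-valued $g$,

$$\lambda\,\mathrm{dist}(P_ag,I_a)\le\lambda\int_{z_a\ne0}|g-I(z_a>0)|\,dP_a\le\frac{L_a(g)}{40}+\Gamma_a(\lambda).\tag{3}$$

**Population rules.** Put $y_a=2p_a\sigma_az_a$ and $m(f)=D_-(t)-\mathrm{DDP}(f)$. For $h\ge0$, let $g^h$ be the threshold classifier in the definition of $D_-(t+h)$. It differs from $g^0$ exactly where $0<y_a\le h$. Hence

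$$G(h):=m(g^h)=\sum_aP_a(0<y_a\le h),\qquad H(h):=d_E(g^h)=\sum_a\int_{0<y_a\le h}y_a\,dP_a\le hG(h).$$

Departing from $g^0$ can increase $m$ only where $y_a>0$, and there it costs $y_a$ per unit of mass. Therefore, for all $f$ and $h>0$,

$$m(f)\le G(h)+d_E(f)/h.\tag{4}$$

**Ranks.** Condition on the scores. For an individual of group $a$, let $V$ be the probability that an independent pair from that group is at least $(\hat\eta_a(X),U)$. Given $A=a$, the variable $V$ is uniform on $[0,1]$. The function $f_{a,r}(x)=\mathbb P(V\le r\mid X=x,A=a)$ is a randomized threshold rule in $\hat\eta_a$ with acceptance rate $r$. Write $L_a(r)=L_a(f_{a,r})$.

Rule $k$ equals $f_{a,r}$ almost everywhere, with $r$ the $k$th smallest held-out value of $V$ in the group, or $r=0$ if $k=0$. So the minimizers of (1) give minimizers over all $r\in[0,1]$ of

$$\Psi_{a,s}(r)=\mathbb P_N\bigl[I(A=a,V\le r)(1-2Y+\sigma_as/\hat p_a)\bigr],$$

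where $\mathbb P_N$ is the held-out empirical measure.

**Blocks.** A *dyadic box* is obtained from $[0,1]^d$ by repeated bisection, cycling through the coordinates. Its *cell* is the concentric closed box with half the side lengths.

A *block* in group $a$, with mass $w$ and base $\ell$, is a tiling of $[0,1]^d$, up to a null set, by dyadic boxes $Q$. The cell of $Q$ carries probability $w|Q|$, spread uniformly. On that cell $\eta_a$ is a constant, called its *level*, within $|Q|^{\beta_a/d}/16$ of $\ell$. We use three special blocks.

- A *plateau* has one cell, with base and level both $1$ (top) or both $0$ (bottom).
- A *ladder* of depth $J$ has boxes of volumes $2^{-1},\dots,2^{-J}$, called rungs, and a remaining box of volume $2^{-J}$, called the core. The core may be subdivided.
- A *ramp* of exponent $\zeta\in[\gamma_0,d/\beta_0]$ is an infinite ladder in group $0$ whose $j$th rung has level $\ell\pm2^{-j/\zeta}/16$. Its mass within $h\le1$ of $\ell$ is of order $wh^\zeta$.

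Finally, put $\omega=(1-\delta)/16$.

## A Additional Lemmas

**Lemma 1** (see Gerchinovitz et al., 2020). For probability measures $\mathbb P,\mathbb Q$ and a random variable $W\in[0,1]$,

$$\mathbb E_{\mathbb P}W\cdot\log(1/\mathbb E_{\mathbb Q}W)\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2 .$$

In particular, $\mathbb E_{\mathbb P}W\ge1/2$ implies $\mathbb E_{\mathbb Q}W\ge\exp(-2\mathrm{KL})/4$. In all cases, $\mathbb E_{\mathbb P}(1-W)+\mathbb E_{\mathbb Q}W\ge\exp(-2\mathrm{KL})/4$.

**Lemma 2.** Suppose each group consists of at most seven blocks, with masses at least $\omega$ summing to one, and with bases and levels in $[0,1]$. Then the blocks can be placed in $[0,1]^d$ so that conditions 1 and 2 hold, with $C_0$ depending only on $d,\delta,\beta_0,\beta_1$.

**Lemma 3.** There are a number $w_a\le M_a/p$ and a nonempty closed interval $I_a'$, both determined by the score, with the following properties. If there are no ties, $w_a=0$.

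(a) For every $[0,1]$-valued $g$, there is $r$ with $|r-P_ag|\le w_a$ and $L_a(r)\le1.05L_a(g)+3M_a$.

(b) We have $L_a\le3M_a$ on $I_a'$, and $\mathrm{dist}(r,I_a')\le\mathrm{dist}(r,I_a)+w_a$ for all $r$.

**Lemma 4.** Up to an additive term not depending on $r$,

$$\Psi_{a,s}(r)=L_a(r)+\sigma_a(s-t)r+\nu_{a,s}(r),$$

where the process $\nu_{a,s}$ has the following property. If $K\ge1$, $0<\lambda\le p_a$, and $r_\circ\in[0,1]$ is determined by the scores, then

$$\mathbb E\sup_{r\in[0,1],\,|s|\le K\hat p}\bigl\{|\nu_{a,s}(r)-\nu_{a,s}(r_\circ)|-\lambda|r-r_\circ|\bigr\}\le\frac{C_Kp_a}{n\lambda}.$$

**Lemma 5 (Comparison inequality).** Fix $K\ge1$ and assume one of the following:

- (T) $\lambda=\lambda_0=\lambda_1\in(0,p]$;
- (N) there are no ties, $\lambda=0$, and $\lambda_a\in(0,p_a]$.

There is a random variable $\mathcal A\ge0$ with

$$\mathbb E\mathcal A\le C_K\sum_a\Bigl\{\mathbb EM_a+p_a(\lambda_a/p_a)^{1+\gamma_a}+\frac{p_a}{n\lambda_a}\Bigr\}\tag{5}$$

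such that the following hold for all $|s|\le K\hat p$ and all $s$-optimal $f$. If $|s-t|\le\lambda$, then $d_E(f)\le\mathcal A$. If $\Delta:=s-t-\lambda>0$, then for every $h\ge0$ and every mixture $g$ of $g^0$ and $g^h$,

$$0.9\,d_E(f)-\Delta m(f)\le1.1\,d_E(g)-\Delta m(g)+\mathcal A.\tag{6}$$

The mirror statement holds for $s<t-\lambda$, with $\Delta=t-s-\lambda$, $m(f)=\mathrm{DDP}(f)-D_+(t)$, and $g^h$ attaining $D_+(t-h)$.

## B Proofs of Results in Section 4

We prove the five parts of Theorem 1 in order, using a common design.

Each group has a top and a bottom plateau. All other blocks have mass $\omega$; there are at most five in group $0$ and at most one in group $1$. The top plateau of group $0$ has mass $2\omega$ unless stated otherwise. The mass of the top plateau of group $1$ is chosen to give the stated disparity, and always lies in $[\delta+\omega,\delta+8\omega]$. The bottom plateaus take the remaining mass, which is at least $1/2$ in group $0$ and at least $\omega$ in group $1$. Lemma 2 then gives conditions 1 and 2.

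Every construction has $t>0$ and $D_-(t)\le\delta\le D_+(t)$, with thresholds in $[1/8,7/8]$. We check condition 4 using

$$\begin{aligned}\delta-D_-(t+ph)&\ge\delta-D_-(t)+P_0(-h/2\le z_0<0),\\ D_+(t-ph)-\delta&\ge D_+(t)-\delta+P_0(0<z_0\le h/2).\end{aligned}\tag{7}$$

The right sides will be positive for all $h>0$, so the multiplier is unique.

The *reference design* has $t=p/2$, hence $T_0=1/4$ and $T_1\in(1/2,3/4]$. It includes one upward and one downward ramp with base $1/4$ and exponent $\gamma_0$. These ramps satisfy condition 3 and, by (7), ensure condition 4.

### Part I: Estimating the regression functions

Fix $a$ and use the reference design. For an integer $k\ge1$, put

$$\epsilon=2^{-k\beta_a/d}/16,\qquad J=\lceil k\gamma_a\beta_a/d\rceil-1.\tag{8}$$

Then $0\le J<k$ and $2^{-J}\asymp\epsilon^{\gamma_a}$.

Add to group $a$ a ladder of depth $J$ and base $T_a$, with rung levels $T_a+2^{-j\beta_a/d}/16$. Split its core into boxes of volume $2^{-k}$ and pair them. In each pair, one cell has level $T_a+\epsilon$ and the other $T_a-\epsilon$, in an order set by a free sign. The signs do not affect $D_\pm(t)$, so we can arrange $D_\pm(t)=\delta$. The rungs have mass $O(h^{d/\beta_a})$ within $h$ of $T_a$, and the core has mass $O(\epsilon^{\gamma_a})$. All these distributions therefore lie in $\mathcal P^\circ_\kappa$.

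Take the smallest $k\ge1$ with $np_a2^{-k(1+2\beta_a/d)}\le1$. Changing one sign gives a sample divergence of at most $Cnp_a2^{-k}\epsilon^2\le C$. Apply Lemma 1 to the average of $\hat f_a$ over the first cell of that pair. With uniformly random signs, each pair contributes at least $cp_a2^{-k}\epsilon$ to the expected loss. The total is at least $cp_a2^{-J}\epsilon\asymp p_a(np_a)^{-\theta_a}$.

### Part II: Estimating the thresholds

Let $\zeta=\kappa\wedge(d/\beta_0)$. For $J\ge1$, put

$$\epsilon=2^{-J/\kappa}/16,\qquad\ell^\pm=1/4\pm\epsilon,\qquad\mu=2\omega2^{-J}.$$

At each base $\ell^\pm$, place two ramps of exponent $\zeta$. In the first, all rungs point away from $1/4$. In the second, rungs $j\le J$ point away from $1/4$ and rungs $j>J$ point toward it. No rung reaches $1/4$, since $\zeta\le\kappa$. The mass between $\ell^-$ and $\ell^+$ is $\mu$. Group $1$ has only plateaus.

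The top plateau of group $0$ has mass $2\omega$ under $P^-$ and $2\omega+\mu$ under $P^+$. Then $r:=P_0^\pm(\eta_0>\ell^\pm)$ is the same under both. Give the top plateau of group $1$ mass $r+\delta$. The group-$0$ threshold under $P^\pm$ is $\ell^\pm$, and the sample divergence is at most $Cnp\mu^2$.

Every rung is closer to its own base than to the other base, so condition 3 holds. For condition 4, the mass within $h$ of either threshold is at least $ch^\zeta$ on the outward side. On the inward side it is at least $c\min(h^\zeta,2^{-J})$, and $2^{-J}=(16\epsilon)^\kappa\ge h^\kappa$ when $h\le4\epsilon$. When $h>4\epsilon$, the first ramp at the other base supplies $ch^\zeta$. Thus $P^\pm\in\mathcal P_\kappa^\circ$.

*Case $\kappa\le d/\beta_0$.* Take the smallest $J\geq1$ with $np4^{-J}\le1$. Rung $J+1$ of the second ramp at $\ell^-$ has mass $\mu/4$. It lies between the thresholds, at distance at least $c\epsilon$ from both. Lemma 1 gives a risk of at least $cp\epsilon\mu\asymp\mathsf T_n$.

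*Case $v\le B/\sqrt{np}$.* We may assume equality. If $4v>\omega$, then $np\le C$ and Part I suffices. Otherwise choose $J$ with $4v\le\mu<8v$.

Let $S_0=\{\eta_0<1/4\}$ and let $S_1$ be the top plateau of group $1$. Since $P_0^-(S_0^c)=r-\mu/2$, any $f$ with disparity at most $\delta+v$ under $P^-$ satisfies

$$\int_{S_1}(1-f_1)\,dP_1+\int_{S_0}f_0\,dP_0^-\ge\mu/2-v\ge\mu/4 .$$

Under $P^+$, both kinds of error cost at least $2p\epsilon$ per unit of mass. Also $P_0^-\le2P_0^+$. So such an $f$ has $d_E(f)\ge p\epsilon\mu/4$ under $P^+$.

The procedure outputs such an $f$ with probability at least $1/2$ under $P^-$. By Lemma 1, it does so with probability at least $c$ under $P^+$. Its risk is therefore at least $cp\epsilon\mu\asymp\mathsf T_n$.

### Part III: No lower margin and no fairness requirement

Use the construction of Part II with $\kappa=\infty$ and $J$ large. Let $T_a^\pm$ be the thresholds under $P^\pm$; they differ by at least $p/8$ in each group. Choose $a$ with $\beta_a\wedge1=b$, and put $h=2^{-J/d}$.

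Add to group $a$ a component of mass $\omega$ that is uniform on $[0,h]^d\cup([0,1]^d\setminus[0,3dh)^d)$, with

$$\eta_a(x)=T_a^-+\frac{\sigma_a}{32d}\bigl\{(x_1+\dots+x_d)^b-(2dh)^b\bigr\}.$$

This function is affine if $b=1$. Otherwise $b=\beta_a$, and it extends to a $\beta_a$-Hölder function by taking the absolute value of the sum. The outer part of the support is a union of boxes with sides at least $1/2$, at distance $O(h)$ from the small cube. So the support satisfies condition 2, and the component can be placed as in the proof of Lemma 2.

The small cube has mass $\mu'\asymp2^{-J}$. Its values lie between the thresholds, at distance of order $h^b$ from $T_a^-$. On the outer part, the values lie on the other side of $T_a^-$, at distance at least $c\|x\|_1^b$. Hence the mass within $\epsilon'$ of $T_a^-$ is $O((\epsilon')^{d/b})$, where $d/b\ge\gamma_a$. For large $J$, all values are closer to $T_a^-$ than to $T_a^+$. Thus condition 3 holds at both thresholds.

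Give the top plateau of group $0$ mass $2\omega+\mu+\mu'$ under $P^+$, and readjust group $1$ so that the optimal disparity under $P^-$ is $\delta$. It is then also $\delta$ under $P^+$. Both distributions lie in $\mathcal P_\infty^\circ$, with sample divergence at most $Cn4^{-J}$.

Take the smallest $J$ with $4^{-J}\le c_1\log n/n$. For a small constant $c_1$ and large $n$, we have $\exp(-2\mathrm{KL})\ge n^{-b/(4d)}\ge h^b$.

Let $W$ be the probability of the $P^-$-optimal decision, averaged over the small cube. If $\mathbb E^-W<1/2$, the risk under $P^-$ is at least $c\mu'h^b$. Otherwise Lemma 1 gives $\mathbb E^+W\ge h^b/4$. Under $P^+$ this decision costs a constant per unit of mass, so the risk is again at least $c\mu'h^b\asymp\mathsf U_n$.

### Part IV: Spillover from a tie

Use the ramps of the reference design, and let $T_1$ denote its majority threshold. For $J\ge2$, put $\epsilon=2^{-(J+1/2)/\gamma_0}/16$ and $\mu=\omega2^{-J}$. Take the smallest $J\ge2$ with $np^2\epsilon^22^{-J}\le1$. Then $p\epsilon\mu\asymp\mathsf S_n$.

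Suppose first that $p\epsilon/p_1>2^{-J\beta_1/d}/32$. Then $n2^{-J(1+2\beta_1/d)}\le C$, so

$$p\epsilon\mu\le(2^{-J}/n)^{1/2}\lesssim n^{-(\beta_1+d)/(2\beta_1+d)}\le n^{-\theta_1},$$

and Part I suffices. Assume from now on that $p\epsilon/p_1\le2^{-J\beta_1/d}/32$.

Set $t^\pm=p/2\mp2p\epsilon$. The thresholds are $T_0^\pm=1/4\pm\epsilon$ and $T_1^\pm=T_1\mp p\epsilon/p_1$. Add to group $1$ a ladder of depth $J-2$ and base $T_1$, with rung levels $T_1+2^{-j\beta_1/d}/16$. Its core has mass $4\mu$, and has level $T_1^\pm$ under $P^\pm$. Let the rungs and top plateau of group $1$ have total mass $P_0(\eta_0>1/4)+\delta-2\mu$. Then

$$D_-(t^\pm)=\delta-2\mu\pm\mu\le\delta-\mu,\qquad D_+(t^\pm)=\delta+2\mu\pm\mu\ge\delta+\mu.$$

In both groups, the distance of each rung from the threshold is at least a constant times its distance from the base. This gives condition 3. In (7), the gap $\mu\asymp\epsilon^{\gamma_0}$ suffices when $h\le4\epsilon$. For larger $h$, each right side is at least the mass of one ramp within $h/4$ of its base. This gives condition 4.

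The two distributions differ only in the labels on the core, so the sample divergence is at most $Cn\mu p^2\epsilon^2\le C$. The minority rungs $j>J$ have total mass $2\mu$. They lie between $T_0^-$ and $T_0^+$, at distance at least $c\epsilon$ from both. Lemma 1 gives a risk of at least $cp\epsilon\mu$.

### Part V: The logarithmic factor

Fix $a$, use the reference design, and define $\epsilon$ and $J$ by (8). Add to group $a$ a block with base $T_a$ and $2^k$ equal cells, divided into batches of $2^J$ cells. Mark one cell in each batch, independently and uniformly. Marked cells have level $T_a+\sigma_a\epsilon$, and the others have level $T_a$. The marked fraction is $q=2^{-J}\asymp\epsilon^{\gamma_a}$. Arrange $D_-(t)=\delta$. Every marking then gives a member of $\mathcal P_\kappa$.

For $c_1\in(0,1]$, take the smallest $k\ge1$ with $np_a2^{-k(1+2\beta_a/d)}\le c_1\Lambda_a$, and put $\rho=p_a\omega q\epsilon$. For fixed $c_1$,

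$$\rho\asymp p_a\{\Lambda_a/(np_a)\}^{\theta_a}.$$

By Part I, we may assume that $\Lambda_a$ exceeds a large constant. The constants below do not depend on $c_1$.

Let $W_j$ be the average over cell $j$ of $\hat f_1$ if $a=1$, and of $1-\hat f_0$ if $a=0$. Let $\bar W$ be the mean of all the $W_j$. Consider the event

$$\mathcal E=\{\mathrm{DDP}(\hat f)\le\delta+v,\ d_E(\hat f)\le\rho\}.$$

On $\mathcal E$, the mean of $W_j$ over the marked cells is at least $1/2$. Comparison with $g^0$, whose disparity is $\delta$, also gives

$$\omega(\bar W-q)\le v+\sum_{a'}\int_{z_{a'}\ne0}|\hat f_{a'}-I(z_{a'}>0)|\,dP_{a'} .$$

By (3) with $\lambda=\sqrt{p\rho}$, it follows that on $\mathcal E$

$$\bar W\le\bar v:=q+Cv+C\sum_{a'}\bigl\{(\rho/p)^{1/2}+(\rho/p)^{\gamma_{a'}/2}\bigr\}.$$

We claim that $\bar v\le C\exp(-c\Lambda_a)$. Since $\exp(\Lambda_a)\le4np\le4np_a$, a bound of this form holds for $q$ and $v$, and for $\rho/p$ when $a=0$. When $a=1$, we have $\rho/p\le C\Lambda_1/(pn^{\theta_1})\le C\Lambda_1\exp(-\Lambda_1)$. This proves the claim.

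Choose a batch uniformly, and let $j^*$ be its marked cell. Let $\mathbb P$ be the joint law of $(j^*,\hat f)$, and let $\mathbb Q$ be the product of its marginals. By convexity and data processing, $\mathrm{KL}(\mathbb P,\mathbb Q)$ is at most the largest sample divergence between markings that differ in one batch. This is at most $Cnp_a2^{-k}\epsilon^2\le Cc_1\Lambda_a$.

The variable $W_{j^*}I(\bar W\le\bar v)$ has mean at most $\bar v$ under $\mathbb Q$. Under $\mathbb P$, its mean is at least half the probability of $\mathcal E$, averaged over markings. Lemma 1 bounds that probability by

$$\frac{2(Cc_1\Lambda_a+\log2)}{c\Lambda_a-\log C}\le\frac14,$$

for small $c_1$ and large $\Lambda_a$. The disparity requirement holds with probability at least $1/2$. Hence $d_E(\hat f)>\rho$ with probability at least $1/4$, and some marking has risk at least $\rho/4$. ∎

## C Proofs of Results in Section 5

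The map $s\mapsto\hat D(s)-\partial(s)$ is interval-valued and has a closed graph. Comparing (1) at two values $s<s'$ shows that every element at $s$ is at least every element at $s'$.

At $s=1$, rejecting all of group $1$ and accepting all of group $0$ is optimal, so the interval contains $-1-\delta$. At $s=-1$ it contains $1+\delta$. The intermediate value property gives $s^\pm\in[-1,1]$. By monotonicity, the interval at their midpoint meets $[-u,u]$.

At $s=\hat p$, either rejecting all of group $1$ or accepting all of group $0$ is optimal, so the interval has a nonpositive element. Likewise, it has a nonnegative element at $-\hat p$. Thus $|\hat t|\le\hat p$ when $u=0$. ∎

## D Proofs of Theorems in Section 6

### D.1 Proof of Theorem 4

Let $F_a$ be the empirical distribution function of $V$ in group $a$, with $F_a=0$ if $N_a=0$. Put $\xi=\sum_a\sup_{r\in[0,1]}|F_a(r)-r|$. The true and empirical disparities of any $s$-optimal classifier differ by at most $\xi$. Hence

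$$\mathrm{dist}\bigl(\mathrm{DDP}(\hat f),\partial(\hat t)\bigr)\le u+\xi.\tag{9}$$

This also holds if a group is empty, since then $\xi\ge1$.

The inequality of Massart (1990) states that $\mathbb P(\sup_r|F_a(r)-r|>x\mid N_a)\le2\exp(-2N_ax^2)$. Apply it at $x/2$, average over the binomial variable $N_a$, and use $1-\exp(-x^2/2)\ge x^2/5$ for $x\le2$. Since $N\ge n/2$ and $\xi\le2$,

$$\mathbb P(\xi>x)\le4\exp(-npx^2/10)\quad\text{for all }x>0.\tag{10}$$

The theorem follows from (9) and (10). ∎

### D.2 Proof of Theorem 2

Apply Lemma 5 with $K=1$. Without ties, use (N) with $\lambda_a=p_a(np_a)^{-1/(2+\gamma_a)}$. With ties and $np^2\ge1$, use (T) with

$$\lambda=\min\{p(np^2)^{-1/(2+\gamma_0)},\ n^{-1/(2+\gamma_1)}\}.$$

By (5),

$$\mathbb E\mathcal A\lesssim\sum_a\{\mathbb EM_a+p_a(np_a)^{-\vartheta_a}\},\tag{11}$$

with $\mathsf S_n$ added in the second case.

If $|\hat t-t|\le\lambda$, then $d_E(\hat f)\le\mathcal A$. By symmetry, it remains to treat $\Delta=\hat t-t-\lambda>0$. Let $\delta^+=\max\partial(t)$. Every element of $\partial(\hat t)$ is at least $\delta^+$, so (9) gives

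$$m(\hat f)\le\xi+D_-(t)-\delta^+\le\xi .$$

Suppose that $\kappa<\infty$ and $C_0\xi\le1$, and put $h=p(C_0\xi)^{1/\kappa}$. Condition 4 gives $G(h)\ge m(\hat f)$. So some mixture $g$ of $g^0$ and $g^h$ has $m(g)=m(\hat f)_+$ and $d_E(g)\le hm(g)\le h\xi$. Then (6) yields $0.9\,d_E(\hat f)\le1.1h\xi+\mathcal A$.

Otherwise take $g=g^0$ in (6). Since $\Delta\le p+\hat p$, this yields $0.9\,d_E(\hat f)\le(p+\hat p)\xi+\mathcal A$.

In all cases,

$$d_E(\hat f)\lesssim\mathcal A+(p+\hat p)\xi^{1+1/\kappa}.$$

We have $\mathbb E\hat p^2\le3p^2$. By (10) and the Cauchy–Schwarz inequality, the last term has expectation $O(\mathsf T_n)$. ∎

### D.3 Proof of Theorem 3

The lower bounds follow from Theorem 1, since $\mathcal P^\circ_\kappa\subset\mathcal P_\kappa$. We prove the upper bounds.

**The scores.** We use Theorem 3.2 of Audibert and Tsybakov (2007). Under conditions 1 and 2, their truncated local polynomial estimator, based on $n'$ observations with bandwidth $h\le h_0$, satisfies

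$$\mathbb P(e_a(x)\ge\epsilon)\le C_1\exp(-C_2n'h^d\epsilon^2)\qquad\text{for }\epsilon>C_3h^{\beta_a},$$

for $P_a$-almost every $x$. The constants depend only on the class and the kernel. If a group has no training data, set its score to $1/2$.

Let $\bar\Lambda_a=1$ for the class without ties, and $\bar\Lambda_a=\Lambda_a$ otherwise. Take $h_a=c\{\bar\Lambda_a/(np_a)\}^{1/(2\beta_a+d)}$, with $c$ small enough that $h_a\le h_0$. Take $\epsilon_a$ to be a large constant times $h_a^{\beta_a}$. Averaging over the binomial group size gives

$$\mathbb P(e_a(x)>2^j\epsilon_a)\le C\exp(-4^j\bar\Lambda_a),\qquad j\ge0 .$$

Split the first term of (2) according to $e_a\le\epsilon_a$ or $2^j\epsilon_a<e_a\le2^{j+1}\epsilon_a$. By Fubini's theorem and condition 3, its expectation is at most

$$Cp_a\epsilon_a^{1+\gamma_a}\Bigl(1+\sum_{j\ge0}2^{j(1+\gamma_a)}\exp(-4^j)\Bigr).$$

The second term vanishes without ties. With ties, its expectation is at most $Cp\exp(-\Lambda_a)\lesssim p_a(np_a)^{-\theta_a}$. Therefore

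$$\mathbb EM_a\lesssim p_a\{\bar\Lambda_a/(np_a)\}^{\theta_a}.\tag{12}$$

**Part 1.** Combine (12), Theorem 2 and $\theta_a\le\vartheta_a$. Theorem 4 gives the required tolerance, since $4\exp(-2.5)<1/2$.

This leaves the class with ties when $np^2<1$, where $\mathsf S_n\asymp p$. Take $\hat f_1=I(\hat\eta_1>1/2)$. Let $\hat f_0$ be the constant equal to the held-out acceptance rate of $\hat f_1$, or zero if $N_1=0$. Then $|\mathrm{DDP}(\hat f)|\le\xi$, and $L_0(\hat f_0)\le2p$. Since $|T_1-1/2|\le p$, an error in group $1$ requires $|z_1|\le e_1+p\le2\max(e_1,p)$. Thus $L_1(\hat f_1)\le4p+4M_1$, as required.

**Part 2.** Let $u=\sqrt{40\log n/(np)}$. Theorem 4 with $x=u/2$ gives the required tolerance. By (10) and Hoeffding's inequality, the event $\{\xi\le u/2,\ \hat p\ge p/2\}$ fails with probability $O(1/n)$. Since $d_E\le2$, we may work on this event.

Use Lemma 5 with $K=2/p$ and the choices of Appendix D.2, so that (11) holds. The lemma applies to $s^-$, $s^+$ and $\hat t$. As before, it suffices to treat $\Delta=\hat t-t-\lambda>0$. By (9), $m(\hat f)\le2u$.

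Put $\Delta^\pm=s^\pm-t-\lambda$, so that $\Delta^-+\Delta^+=2\Delta$. Let $f^\pm$ be $s^\pm$-optimal classifiers realizing the two equations of Step 3.

*Case 1: $\Delta^-\ge\Delta/10$.* Here $s^->t$, so $m(f^-)\le\xi-u\le-u/2$. Applying (6) to $f^-$ and $g^0$ gives $\Delta u\le20\mathcal A$. Applying it to $\hat f$ and $g^0$ then gives

$$0.9\,d_E(\hat f)\le2\Delta u+\mathcal A\le41\mathcal A .$$

*Case 2: $\Delta^-<\Delta/10$.* Here $\Delta^+>1.9\Delta$ and $m(f^+)\le2u$. Write $\bar G=G(1.5\Delta)$. Applying (6) to $f^+$ and $g^{1.5\Delta}$ gives $(\Delta^+-1.65\Delta)\bar G\le2u\Delta^++\mathcal A$. Hence

$$\bar G\le16u+8\mathcal A/\Delta.\tag{13}$$

Next apply (6) to $\hat f$ and $g^{1.25\Delta}$, and use (4) with $h=1.25\Delta$. This gives

$$0.1\,d_E(\hat f)\le1.1H(1.25\Delta)+\mathcal A.\tag{14}$$

Let $\bar y$ be the largest value in $[0,1.25\Delta]$ that some $y_a$ takes on the support of $P_a$, or zero if there is none. Then $H(1.25\Delta)\le\bar y\,\bar G$.

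Condition 1 implies $|\eta_a(x)-\eta_a(x')|\le C\|x-x'\|^b$ on $[0,1]^d$. Indeed, each Taylor polynomial is bounded by $1+C_0$ on a unit ball, so its coefficients are bounded. Suppose $\bar y>0$, and take a support point at which it is attained. On a ball of radius $c\bar y^{1/b}$ around that point, $y_a\in[0.8\bar y,1.2\bar y]\subset(0,1.5\Delta]$. Condition 2 now gives $\bar G\ge c\bar y^{d/b}$. Consequently, by (13),

$$H(1.25\Delta)\lesssim\min\{\bar G^{1+b/d},\ \Delta\bar G\}\lesssim u^{1+b/d}+\mathcal A .$$

With (14), both cases give $d_E(\hat f)\lesssim u^{1+b/d}+\mathcal A$. Take expectations and use (11), (12), and $\mathsf S_n\lesssim n^{-\theta_0}$ for fixed $p$. ∎

## E Proofs of Lemmas

### E.1 Proof of Lemma 1

Generate a Bernoulli variable with success probability $W$ and apply data processing. The divergence between Bernoulli laws with means $x$ and $y$ is at least $x\log(1/y)-\log2$. ∎

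### E.2 Proof of Lemma 2

Consider one block. Let $\psi_Q\in[0,1]$ be a rescaled copy of a fixed smooth function, equal to one on the cell of $Q$ and supported in the interior of $Q$. Extend the regression function as $\ell+\sum_Qc_Q\psi_Q$, where $\ell+c_Q$ is the level of the cell.

The sides of $Q$ are of order $|Q|^{1/d}$, and $|c_Q|\le|Q|^{\beta_a/d}$. So the summands have uniformly bounded $\beta_a$-Hölder norms. Their supports are disjoint, so the norm of the sum is also bounded. For an infinite tiling, the derivatives of order below $\beta_a$ converge uniformly.

Let $x$ lie in the cell of $Q$, and let $r\le1$. If $r\le\mathrm{diam}\,Q$, that cell occupies a fixed fraction of the ball of radius $r$ around $x$. Otherwise the ball contains the largest dyadic ancestor of $Q$ with diameter at most $r$. That ancestor has volume at least $cr^d$, and cells occupy a fraction $2^{-d}$ of it. The bound extends to limit points by continuity.

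Finally, rescale the blocks into seven fixed, separated subcubes. Multiply their extensions by fixed smooth $[0,1]$-valued cutoffs with disjoint supports, each equal to one on its subcube, and add them. The densities are bounded above and below because the masses lie in $[\omega,1]$. ∎

### E.3 Proof of Lemma 3

We omit the subscript $a$, except in $p_a$. Let $\mathcal B=\{z=0,\ p_a(e-\epsilon)>p\}$ and $w=P(\mathcal B)$. By (2), $pw\le M$.

Define the soft-thresholded score

$$\tilde z=\mathrm{sign}(\hat\eta-T)\,(|\hat\eta-T|-\epsilon)_+ .$$

It is a nondecreasing function of $\hat\eta$. It satisfies $|\tilde z-z|\le\bar e$ everywhere, and $|\tilde z|=(e-\epsilon)_+$ where $z=0$.

The map $r\mapsto\int_{\mathcal B^c}f_r\,dP$ is continuous and nondecreasing, from $0$ to $1-w$. Given $g$, take any $r$ with $\int_{\mathcal B^c}(f_r-g)\,dP=0$. Then $|r-Pg|\le w$.

Since $f_r$ thresholds the score, there is a constant $\tau$ with $(\tilde z-\tau)(f_r-g)\ge0$ almost everywhere. Hence $\int_{\mathcal B^c}\tilde z(f_r-g)\,dP\ge0$, and

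$$L(r)-L(g)=2p_a\int_{\mathcal B^c}z(g-f_r)\,dP\le2p_a\int_{\mathcal B^c}|z-\tilde z|\,|g-f_r|\,dP\le2M+\frac{L(r)+L(g)}{41}.$$

The last step separates $|z|\le41\bar e$ from $|z|>41\bar e$. Rearranging proves (a).

For (b), let $I'$ be the set of $r$ with $P(z>0)\le\int_{\mathcal B^c}f_r\,dP\le P(z\ge0)-w$. The rules $I(z>0)+\pi I(z=0)$, $\pi\in[0,1]$, have zero loss. Their integrals over $\mathcal B^c$ fill this range, and their acceptance rates fill $I_a$. Applying the preceding argument to these rules gives both claims. ∎

### E.4 Proof of Lemma 4

Condition on the scores, and define

$$\nu^{(1)}(r)=(\mathbb P_N-\mathbb P)[I(A=a,V\le r)(1-2Y)],\qquad\nu^{(2)}(r)=(\mathbb P_N-\mathbb P)I(A=a,V\le r).$$

Up to a constant, $L_a(r)=\mathbb E[I(A=a,V\le r)(1-2Y)]+\sigma_atr$. So the decomposition holds with

$$\nu_{a,s}(r)=\nu^{(1)}(r)+\frac{\sigma_as}{\hat p_a}\bigl\{\nu^{(2)}(r)-r(\hat p_a-p_a)\bigr\}.$$

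Let $\Omega(h)$ be the supremum of $|\nu_{a,s}(r)-\nu_{a,s}(r_\circ)|$ over $|r-r_\circ|\le h$ and $|s|\le K\hat p$.

Consider one side of $r_\circ$. After symmetrization and conditioning on the sample, the increments of $N\nu^{(1)}$ and $N\nu^{(2)}$ are partial sums of $N'$ independent signs. Here $N'$ is binomial with mean at most $Np_ah$. Doob's inequality bounds the fourth moment of their maximum by $C\,\mathbb E(N')^2$. Also $\mathbb E(\hat p_a-p_a)^4\le3(p_a/N)^2+p_a/N^3$, and $|r-r_\circ|\le h\wedge1$. Thus

$$\mathbb E\,\Omega(h)^4\le C_K(p_ah/N)^2\qquad\text{for }h\ge1/(Np_a).$$

Put $h_*=p_a/(N\lambda^2)\ge1/(Np_a)$. The supremum in the lemma is at most

$$\Omega(h_*)+\sum_{j\ge1}\bigl(\Omega(2^jh_*)-2^{j-1}\lambda h_*\bigr)_+ .$$

Use $p_ah_*/N=(\lambda h_*)^2$ and $(x-y)_+\le x^4/y^3$. The expectation is at most $C_K\lambda h_*(1+\sum_j2^{-j})$, which proves the claim. ∎

### E.5 Proof of Lemma 5

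Let $Z_a$ be the largest of the suprema in Lemma 4, with slope $\lambda_a$, as $r_\circ$ ranges over the endpoints of $I_a$ and $I_a'$. Write $\Gamma_a=\Gamma_a(\lambda_a)$, and set

$$\mathcal A_a=(7+K\hat p/p)M_a+2Z_a+3\Gamma_a,\qquad\mathcal A=\mathcal A_0+\mathcal A_1 .$$

Then (5) holds, because $\hat p$ is independent of $M_a$ and $\mathbb E\hat p\le p$. Under both (T) and (N), $\lambda\le\lambda_a$ and $\lambda_aw_a\le M_a$. Let $r$ minimize $\Psi_{a,s}$.

*Case $|s-t|\le\lambda$.* If $r\in I_a'$, then $L_a(r)\le3M_a$. Otherwise compare $r$ with the nearest endpoint of $I_a'$. Lemmas 3 and 4 and inequality (3) give

$$L_a(r)\le3M_a+Z_a+2\lambda_a\{\mathrm{dist}(r,I_a)+w_a\}\le5M_a+Z_a+2\Gamma_a+L_a(r)/20 .$$

So $L_a(r)\le\mathcal A_a$. Average over the mixture and sum over the groups.

*Case $\Delta>0$.* Define $m_1(r)=\min I_1-r$ and $m_0(r)=r-\max I_0$. Then $m(f)=\sum_am_a(P_af_a)$, and the classifier $g$ has $m_a(P_ag_a)\ge0$ in both groups.

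Let $r'$ be given by Lemma 3(a) for $g_a$. Write $x=m_a(r)$ and $x'=m_a(r')$, so that $x'\ge m_a(P_ag_a)-w_a\ge-w_a$. Apply Lemma 4 at the endpoint of $I_a$ where $m_a$ vanishes. From $\Psi_{a,s}(r)\le\Psi_{a,s}(r')$ we obtain

$$L_a(r)-\Delta x\le L_a(r')-\Delta x'+2Z_a+(\lambda_a|x|+\lambda x)+(\lambda_a|x'|-\lambda x').$$

Under (T), the two bracketed terms are at most $2\lambda_a\mathrm{dist}(r,I_a)$ and $2\lambda_aw_a$. Under (N), $I_a$ is a point, and they equal $\lambda_a\mathrm{dist}(r,I_a)$ and $\lambda_a\mathrm{dist}(r',I_a)$. In either case, (3) bounds their sum by

$$L_a(r)/20+L_a(r')/40+3\Gamma_a+2M_a.$$

Now use Lemma 3(a) and $\Delta w_a\le(1+K\hat p/p)M_a$. This gives

$$0.9L_a(r)-\Delta m_a(r)\le1.1L_a(g_a)-\Delta m_a(P_ag_a)+\mathcal A_a .$$

Averaging over the mixture and summing over the groups proves (6). The mirror statement follows from the same argument with $m_1(r)=r-\max I_1$ and $m_0(r)=\min I_0-r$. ∎
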